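# COMPOSE ONCE, COPY RARELY: THE PRICE OF EXACTNESS IN AMORTIZED DIFFUSION COMPOSITION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Amortized composition draws $M$ anchors from a composed target, caches their density values, and generates further samples from the cache and one reference model. Averaged over the cache, a resampled anchor has exactly the target law, but it is always a copy. We ask how rarely an exact second stage can copy. When the target-to-reference ratio has Hölder smoothness $s\ge1$ in dimension $d\ge2$, the optimal copying probability is $\Theta(M^{-(s+1)/(d-1)})$. It is positive at every smoothness, yet polynomially smaller than the error $M^{-s/d}$ with which the cache determines the target. More generally, the least expected number of copies among $N\le cM$ independent exact samples is $\Theta((N^d/M^{s+1})^{1/(d-1)})$. The optimal sampler exploits rare near-collisions between anchors. In dimension one, copying can be made exponentially rare.

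## 1 INTRODUCTION

Pretrained diffusion models can be combined at inference time to sample a target

$$\pi(x)\propto F\big[q^{(1)}(x),\dots,q^{(I)}(x)\big]$$

(Du et al., 2023; Skreta et al., 2025; He et al., 2026). Accurate methods call every constituent many times per sample. AmCo (Anonymous, 2027) runs such a method only for $M$ anchors and stores their density values. Its second stage then uses this cache and a single constituent, the reference.

Two of the diagnostics used for AmCo pull in opposite directions. One is the law of the outputs pooled over independent caches, which should equal $\pi$. The other is the distance to the nearest anchor, which should not vanish. Resampling the cache is perfect on the first and fails the second. AmCo's reference correction addresses the second, but its guarantees concern the clean prediction at a fixed point as $M\to\infty$.

This suggests a question about the cache itself: **if Stage 2 must have exactly the target law, how often must it return an anchor?**

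There is a natural guess. Let $r$ be the unnormalized ratio of the target to the reference $q$. Use all anchors but one to build a lower envelope $\underline r\le r$. Keep the last anchor $x$ with probability $1-\underline r(x)/r(x)$, and otherwise draw from the density proportional to $\underline r q$. This adaptation of the classical acceptance-complement and squeeze methods (Kronmal & Peterson, 1981; Devroye, 1986) is exact. For $s$-smooth $r$ it copies with probability $O(M^{-s/d})$. No method recovers $r$ from $M$ values at a better rate (Novak, 1988), so one might expect this to be optimal.

The optimum is in fact much smaller. Occasionally two anchors fall unusually close together, and one predicts the other's density value very accurately. A sampler can do almost all of its copying on these occasions.

Our contributions are:

- We construct an exact Stage 2 that copies with probability $O(M^{-(s+1)/(d-1)})$. It does not need the normalizing constant, and it extends to batches of independent samples.
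- We prove a matching lower bound for every Stage-2 procedure, with no logarithmic gap. A version of the bound covers near-copies and slightly biased procedures.
- We show that dimension one is exceptional: there, the copying probability can be made at most $e^{-cM}$.

## 2 BACKGROUND AND PROBLEM SETUP

### 2.1 The Composition Cache

Fix $d\ge1$, $s\ge1$ and $B>1$. The reference $q=q^{(1)}$ is a known density on $[0,1]^d$ with $1/B\le q\le B$. It need not be smooth. The target is supported on the same cube, and we write

$$r=\frac{F[q^{(1)},\dots,q^{(I)}]}{q},\qquad \pi=\frac{rq}{Z},\qquad Z=\int rq .$$

Stage 2 knows only that $r$ belongs to

$$\mathcal R=\{r:\ 1/B\le r\le B,\ \|r\|_{C^s}\le B\}.$$

Here $\|r\|_{C^s}\le B$ means that all partial derivatives of order at most $\lceil s\rceil-1$ are bounded by $B$, and that those of top order are Hölder continuous with exponent $s-\lceil s\rceil+1$ and constant $B$.

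As in the analysis of AmCo, the anchors $x_1,\dots,x_M$ are i.i.d. from $\pi$. The cache holds each anchor and its *label* $r(x_m)$. Constants $c,C>0$ depend only on $(d,s,B)$ and may change from line to line.

### 2.2 Exactness and Copying

A *rule* is a randomized measurable map from the cache to outputs $Y_1,\dots,Y_N$. It may use $q$ without restriction. AmCo is a rule for every choice of correction coefficient and discretization.

A rule is *exact* if $(Y_1,\dots,Y_N)\sim\pi^{\otimes N}$ for every $r\in\mathcal R$, where the law includes the randomness of the cache. Let $K$ count the outputs that equal an anchor, and define

$$\kappa(M,N)=\inf_{\text{exact rules}}\ \sup_{r\in\mathcal R}\ \mathbb E K .$$

The case $N=1$ describes amortization as AmCo uses it. A one-output rule can be rerun indefinitely on the same cache, and every output has the same marginal law and copying probability. Taking $N>1$ also demands independence.

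## 3 EXACT AMORTIZED COMPOSITION

Keeping each anchor $x$ with probability $1/(B^2r(x)q(x))$ leaves labelled points that are i.i.d. uniform. We describe Stage 2 in terms of such points.

### 3.1 A Keep-or-Replace Move

Let $f$ have oscillation at most $A$ on a cube $D$. Partition $D$ either into its $2^d$ children or into single points. Take a fixed *pivot* $z\in D$ and a uniform *probe* $a\in D$. With probability

$$\frac{f(a)-f(z)+A}{2A},$$

return a uniform point of the part containing $a$. Otherwise return a uniform point of $D$.

Let $f^+$ be the average of $f$ on each part, and let $\bar f$ be its average on $D$. Relative to the uniform law on $D$, the output has density

$$\frac{f^+-f(z)+A}{2A}+1-\frac{\bar f-f(z)+A}{2A}=1+\frac{f^+-\bar f}{2A}.\tag{1}$$

The pivot cancels. The move can return $a$ itself only when the parts are single points.

### 3.2 Stage 2: A Multiscale Decomposition

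Let $d\ge2$. A *block* takes $3n$ uniform labelled points and makes $R\le n$ sampling attempts. Let $h$ be the power of two with $1\le nh^d<2^d$.

The first $2n$ points define a partition into dyadic cubes, called *leaves*, with sides between $h$ and a small constant $\ell_0$ (Appendix A.1). Each leaf $Q$ of side $\ell$ receives a uniform labelled pivot $z_Q$ and a polynomial $P_Q$. The residual $f=r-P_Q$ satisfies

$$|f|\le C_1\ell^s,\qquad |f(x)-f(x')|\le C_1\ell^{s-1}\|x-x'\|_\infty\qquad\text{on }Q.\tag{2}$$

The last $n$ points give each attempt its own $g=\lfloor n/R\rfloor$ probes.

A depth-$j$ cell of $Q$ is a dyadic subcube of side $2^{-j}\ell$. On it, $f$ has oscillation at most $A_j=C_1\ell^s2^{-j}$. Fix a terminal depth $J$. Let $f_j$ average $f$ over depth-$j$ cells for $j\le J$, and put $f_{J+1}=f$. Then, on $Q$,

$$r=(P_Q+f_0-\sigma_Q)+\sum_{j=0}^{J}(2A_j+f_{j+1}-f_j),\qquad \sigma_Q=\sum_{j=0}^J2A_j.\tag{3}$$

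By (1), the $j$th summand can be sampled whenever a probe shares a depth-$j$ cell with a pivot. Only the last summand requires copying, and its weight halves each time $J$ increases.

A leaf becomes *spent* once its pivot has been used. Spent leaves take $J=0$. An unspent leaf of side $\ell$ takes the largest integer $J\ge0$ with

$$2^{J(d-1)}\le\max\{1,\ gh/\ell^{s+1}\}.\tag{4}$$

A *class* consists of a side length, a status (spent or unspent), and a depth $j\le J$. Let $V>0$ be the total volume of its leaves, and let $W$ be the union of the depth-$j$ cells containing their pivots. The probability that some probe hits $W$, and the weight assigned to the class, are

$$\gamma=1-(1-V2^{-jd})^g,\qquad w=2A_jV/\gamma .$$

We will show that $2B+\sum w\le\Lambda$ for a constant $\Lambda$.

**Algorithm 1: one attempt**

1. Select the base move with probability $2B/\Lambda$, and each class with probability $w/\Lambda$. Otherwise return nothing.
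2. *Base move.* Let $a$ be the first probe and draw $y$ uniformly from its leaf $Q$. Propose $y$ with probability $(P_Q(y)+f(a)-\sigma_Q)/(2B)$.
3. *Class move.* If a probe lies in $W$, let $a$ be the first one and $Q$ its leaf. Apply Section 3.1 in its depth-$j$ cell, with pivot $z_Q$ and $A=A_j$. Use children if $j<J$ and single points if $j=J$. Propose the result and mark $Q$ spent.
4. Return a proposal $y$ with probability $q(y)/B$.

### 3.3 Finite-Cache Copying Analysis

**Theorem 1 (Optimal copying rate).** *For $d\ge2$ and $1\le N\le cM$,*

$$c\left(\frac{N^d}{M^{s+1}}\right)^{1/(d-1)}\le\kappa(M,N)\le C\left(\frac{N^d}{M^{s+1}}\right)^{1/(d-1)}.$$

*In particular, $\kappa(M,1)\asymp M^{-(s+1)/(d-1)}$.*

The exponent comes from a balance. Stopping (3) at cells of side $\eta$ requires about $Nh^{s-1}\eta$ copies, where $h\asymp M^{-1/d}$. Each copy needs two anchors within distance $\eta$, and the cache contains about $M^2\eta^d$ such pairs. Equating the two counts gives the rate.

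The lower bound needs less than exactness, and it holds even when the normalizer is known.

**Theorem 2 (Copying is unavoidable).** *Let $d\ge2$, and restrict $\mathcal R$ to ratios with $Z=1$.*

*(a) Let $M,N\ge1$. Suppose that, for every such ratio, the outputs are almost surely distinct and each has marginal law $\pi$. Then*

$$\sup_r\mathbb EK\ge c\,(N^d/M^{s+1})^{1/(d-1)}.$$

*(b) Let $N=1$, $\delta=M^{-(s+1)/(d-1)}$ and $0<\rho_0\le c(\delta/M^2)^{1/d}$. Suppose the output law is within total variation $c\rho_0^s$ of $\pi$ for every such ratio. Then, for some ratio, the output lies within distance $\rho_0$ of an anchor with probability at least $c\delta$.*

An independent draw from $\pi$ comes that close to an anchor with probability $O(\delta/M)$. Part (b) therefore shows that perturbing the copies slightly does not remove the obstruction. Since distinct outputs satisfy $K\le M$, part (a) also limits any cache to $O(M^{1+s/d})$ distinct outputs with exact marginals.

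**Theorem 3 (Dimension one).** *For $d=1$ and $1\le N\le cM$, we have $\kappa(M,N)\le e^{-cM}$.*

Proofs are in Appendix A.

### 3.4 Computational Cost

The rule of Theorem 1 never calls $q^{(2)},\dots,q^{(I)}$. Beyond arithmetic on the cache, it evaluates the reference density once per proposal, or $O(N)$ times in expectation.

## 4 EXAMPLES

**1D composition.** The controlled experiment of Anonymous (2027) composes a uniform reference with a Gaussian. Theorem 3 applies after rescaling. Theorem 2 shows that the exponentially rare copying possible there does not extend to the class $\mathcal R$ in any higher dimension.

**Products of experts.** Every $r\in\mathcal R$ arises, up to a known factor, from $F=q^{(1)}q^{(2)}$. Take $q^{(2)}=r/B$ on the cube and place its remaining mass outside. The constituent density values then carry exactly the information in our labels, so the lower bounds apply to AmCo's cache. Some orders of magnitude are:

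| $d$ | $s$ | Envelope rule | Optimal copying probability | Independent samples with $O(1)$ expected copies |
|---|---|---|---|---|
| 2 | 1 | $M^{-1/2}$ | $M^{-2}$ | $M$ |
| 3 | 1 | $M^{-1/3}$ | $M^{-1}$ | $M^{2/3}$ |
| 3 | 2 | $M^{-2/3}$ | $M^{-3/2}$ | $M$ |
| 10 | 1 | $M^{-1/10}$ | $M^{-2/9}$ | $M^{1/5}$ |

## 5 RELATED WORKS

**Bias and copying.** Diffusion samplers driven by the empirical denoiser return their data (Scarvelis et al., 2025; Baptista et al., 2025). Rosenblatt (1956) showed that unlabelled samples admit no estimator that is unbiased for every continuous density. The closest formulation to ours is that of Bi et al. (2026), who quantify the bias of the average output law forced by novelty or privacy constraints on finitely many cells. A related discrete result shows that an exact sampler for a power of an unknown law must have observed its output repeatedly (arXiv:2612.47133). These works concern samples without density values. Sample amplification (Axelrod et al., 2020) allows a constant joint error and permits copies.

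**Exact sampling from density values.** Our elementary move descends from acceptance-complement sampling (Kronmal & Peterson, 1981; Devroye, 1986). Achddou et al. (2019) establish the exponent $s/d$, up to logarithms, for adaptive rejection sampling with $s\le1$. There the sampler chooses its evaluation points and the loss counts rejections. Randomizing a telescoping sum is the debiasing idea of Rhee & Glynn (2015), and Jacob & Thiery (2015) study the limits that nonnegativity places on it. Local polynomial recovery from random points without logarithmic loss appears in Krieg et al. (2022). Our construction adds the use of near-collisions to reach scales below the anchor spacing.

**Lower bounds.** Correlating an output with a random perturbation and integrating by parts follows fingerprinting and score attacks (Dwork et al., 2015; Cai et al., 2023). Noiseless labels have no ordinary likelihood score. Lemma 5 constructs a substitute and proves the tail bound that determines our exponent.

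## 6 CONCLUSION

A cache of density-labelled anchors supports exact generation with far less copying than its approximation error suggests. Above dimension one, some copying remains necessary, and we determined its order. The constants deteriorate with dimension, so these results do not give a practical image sampler from four anchors. The optimal rate in dimension one, and for batches larger than $cM$, remains open.

## A PROOFS

### A.1 Analysis of One Block

**Lemma 4.** *Let $d\ge2$, $n\ge C$ and $1\le R\le n$. A block aborts with probability at most $e^{-cn}$. Given that it does not abort, its $R$ outcomes are independent, and each returns a point with sub-probability density $rq/(B\Lambda)$. The expected number of copies is at most $CR(R/n^{s+1})^{1/(d-1)}$.*

*Proof.* **Leaves.** On polynomials of degree less than $s$, the sup norm on the unit cube controls the gradient. Hence there is a power of two $k_0\ge2$ with the following property. If a set meets each of the $k_0^d$ equal subcubes, then every such polynomial has sup norm at most twice its largest absolute value on the set.

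Split the first $2n$ points into two groups of $n$. Call a dyadic cube *full* if the first group meets each of its $k_0^d$ subcubes and the second group meets the cube. Abort unless every dyadic cube of side $\ell_0$ is full. This has probability at most $e^{-cn}$ for $n\ge C$. Starting from those cubes, split a cube whenever its side exceeds $h$ and all its children are full.

Every resulting leaf is full. A leaf of side $\ell>h$ has a child that is not full. For any fixed $x$, a union bound therefore gives

$$\mathbb P(x\text{ lies in a leaf of side }\ell)\le Ce^{-c(\ell/h)^d}.\tag{5}$$

**Fits.** In a leaf $Q$, take one point of the first group from each subcube. Let $P_Q$ be the least-squares polynomial of degree less than $s$ for their labels. The Taylor remainder of $r$ satisfies (2). The difference between $P_Q$ and the Taylor polynomial is the least-squares fit of that remainder. It is thus $O(\ell^s)$ at the chosen points, hence on $Q$, and its gradient is $O(\ell^{s-1})$. This proves (2).

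Choose a dyadic $\ell_0$ with $6C_1\ell_0^s\le1/B$. Since $\sigma_Q\le4C_1\ell^s$, the probability in the base move lies in $[0,1]$.

**Pivots.** Let $z_Q$ be the first point of the second group in $Q$. Condition on the first group and the partition. Within a leaf, this constrains the second group only through whether it meets the leaf and whether it meets all its children.

Both properties, and Lebesgue measure, are invariant under digitwise addition modulo two in the leaf's binary coordinates. Apply an independent uniform translation of this kind to the second group in each leaf. Its conditional law is unchanged, so the pivots are conditionally independent and uniform.

**The weights are bounded.** Since $\gamma\ge\frac12\min\{1,gV2^{-jd}\}$,

$$w\le4A_jV+4A_j2^{jd}/g .$$

The first terms sum to at most $C$. The second terms grow geometrically in $j$, because $d\ge2$. By (4), their sum is at most

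$$C\sum_{\ell\text{ dyadic},\ h\le\ell\le1}(\ell^s+h/\ell)\le C .$$

This provides the constant $\Lambda$, whichever leaves are spent.

**Exactness.** Let the history before an attempt consist of the first group, the partition, the earlier selected moves, hit leaves and outcomes, and the pivots of spent leaves. We claim that the unspent pivots are independent and uniform given this history.

This holds initially. Given the history and all pivots, the law of the selected move and the hit leaf depends only on volumes, and not on the pivots. Given those choices, the outcome depends on no pivot other than that of the hit leaf. A base move uses no pivot. The claim follows by induction.

Given a hit in a class, the hit cell is consequently uniform among all depth-$j$ cells of the class's leaves. For spent leaves this holds because $j=0$. The probe is uniform in that cell. By (1), the class contributes the proposal density

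$$\frac w\Lambda\cdot\frac\gamma V\left(1+\frac{f_{j+1}-f_j}{2A_j}\right)=\frac{2A_j+f_{j+1}-f_j}{\Lambda}$$

on its leaves. The base move contributes $(P_Q+f_0-\sigma_Q)/\Lambda$. By (3), the total is $r/\Lambda$, and step 4 turns it into $rq/(B\Lambda)$. This law does not depend on the history, so the outcomes are independent.

**Copies.** Almost surely, only terminal moves return anchors. In one attempt, a leaf $Q$ of side $\ell$ receives a terminal move with conditional probability at most $C|Q|\ell^s2^{-J}$. It receives some class move with conditional probability at most $C\ell^{s+d}$.

Put $\tau=h^s/g\le1$. Given the partition, the probability that $Q$ is ever spent is at most

$$CR\ell^{s+d}\le C(\ell/h)^{s+d}\tau .$$

While it is unspent, (4) gives $2^{-J}\le2((\ell/h)^{s+1}\tau)^{1/(d-1)}$. As $\tau\le\tau^{1/(d-1)}$, each attempt copies with probability at most

$$Ch^s\tau^{1/(d-1)}\ \mathbb E\sum_Q|Q|(\ell_Q/h)^{2s+d}.$$

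The expectation is bounded by (5). Finally,

$$h^s\tau^{1/(d-1)}=(h^{sd}/g)^{1/(d-1)}\le C(R/n^{s+1})^{1/(d-1)}.\qquad\square$$

### A.2 Upper Bounds

**Proof of the upper bound in Theorem 1.** Reserve $N$ anchors, and thin the rest as in Section 3. Each survives with probability $1/(B^2Z)\ge B^{-3}$. Except with probability $e^{-cM}$, at least $c_1M$ survive. Given their number, the survivors are i.i.d. uniform.

Form disjoint blocks with $n_i=\lfloor c_1M/(6i^2)\rfloor$, using all $i$ for which $n_i\ge C_3N$. Give each block $R=\lceil C_2N\rceil$ attempts. An attempt returns a point with probability $Z/(B\Lambda)\ge c$. By Lemma 4 and a Chernoff bound, we can choose $C_2$ and then $C_3$ so that each block returns at least $N$ points with probability at least $1-e^{-N}$. For $N\le cM$ there are at least $c\sqrt{M/N}$ blocks.

Output the first $N$ points of the first successful block. If thinning fails or no block succeeds, output the reserved anchors. Conditional on which attempts returned points, the outputs have law $\pi^{\otimes N}$ in either case. The rule is therefore exact, and

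$$\mathbb EK\le C\sum_ie^{-(i-1)}N\left(\frac N{n_i^{s+1}}\right)^{1/(d-1)}+CNe^{-c\sqrt M}\le C\left(\frac{N^d}{M^{s+1}}\right)^{1/(d-1)}.\qquad\square$$

**Proof of Theorem 3.** Now $r$ is $B$-Lipschitz. Fix a dyadic $\ell_0$ with $B\ell_0\le1/B$. Given two uniform labelled points $a,z$, put mass $r(a)-B\ell_0$ uniformly on the dyadic interval of length $\ell_0$ containing $a$.

Let $\eta$ be the length of the smallest dyadic interval containing both points. If $\eta\le\ell_0$, add mass $B+(r(a)-r(z))/\eta$ uniformly on the half containing $a$. The resulting measure is nonnegative and atomless, with mass at most $3B$.

Let $r_\eta$ average $r$ over dyadic intervals of length $\eta$. The first term has expected density $r_{\ell_0}-B\ell_0$. At scale $\eta$, the two points occupy a specified ordered pair of halves with probability $\eta^2/4$. That scale therefore contributes expected density $r_{\eta/2}-r_\eta+B\eta/2$. These terms sum to $r$.

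Sample from the measure divided by $3B$, returning nothing with the remaining probability, and accept the result $y$ with probability $q(y)/B$. This attempt has sub-probability density $rq/(3B^2)$ and almost surely does not copy. Reserve and thin as above, then make one attempt per disjoint pair. For $N\le cM$, the reserve is needed with probability at most $e^{-cM}$. The factor $N$ is absorbed by reducing $c$. $\square$

### A.3 A Prior and a Score for Noiseless Labels

Let $d\ge2$. Fix a smooth function $0\le\beta\le1$, compactly supported in $(0,1)^d$ and equal to one on the *core* $[1/4,3/4]^d$. On any cube $Q$, let $y\in[0,1]^d$ denote rescaled coordinates. Let $\langle\cdot\rangle_Q$ denote the average with weight $\beta(y)q(x)$, and define

$$\phi_{Q,\alpha}=\beta(y)\big(y^\alpha-\langle y^\alpha\rangle_Q\big).$$

These functions have integral zero against $q$.

Tile the domain by coarse cubes $Q$ of side $h=1/\lceil(M/\lambda)^{1/d}\rceil$, where the small constant $\lambda$ is chosen below. Tile their cores by fine cubes $D$ of side $\rho$, where $h/(2\rho)$ is an integer. Put $\chi_D=\phi_{D,(1,0,\dots,0)}$. Then $|\chi_D|\le1$ and $\int\chi_D^2q\ge c\rho^d$. Our prior is

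$$r=1+c_0h^s\sum_Q\sum_{1\le|\alpha|\le2M}2^{-|\alpha|}\omega_{Q,\alpha}\phi_{Q,\alpha}+c_0\rho^s\sum_Du_D\chi_D .\tag{6}$$

All coefficients are independent. Each $u_D$ is uniform on $[-1,1]$. Each $\omega_{Q,\alpha}$ has density proportional to $e^{-1/(1-t^2)}$ on $(-1,1)$, whose logarithmic derivative has all moments. Write $p$ for the joint density of $\omega$.

In rescaled coordinates, derivatives of $\phi_{Q,\alpha}$ of any fixed order grow polynomially in $|\alpha|$. Cubes at the same scale have disjoint interiors. Hence a small $c_0$, independent of $M,\lambda,\rho$, ensures that $r\in\mathcal R$. Also $Z=1$.

**Lemma 5.** *For almost every configuration of anchor positions, and each anchor $x_m$ in a core, there is a vector $v_m$ with the following properties. It depends only on the positions. Shifting $\omega$ by $tv_m$ raises the $m$th label by $t$ and changes no other label. Moreover, set*

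$$S_m=-v_m\cdot\nabla\log p(\omega),$$

*and $S_m=0$ outside the cores. Then, uniformly in $\rho$ and $u$,*

$$\mathbb P(|S_m|>T\mid u)\le CM^sT^{-d}\qquad(T>0).\tag{7}$$

*Proof.* Rescale the coarse cube $Q$ containing $x_m$. Let $y_0$ be this anchor and $y_1,\dots,y_k$ the other anchors in $Q$. Write $t_i=|y_i-y_0|$.

**A polynomial that isolates $y_0$.** The polynomial

$$G(y)=\prod_{i=1}^k(y-y_i)\cdot\frac{y_0-y_i}{t_i}$$

vanishes at $y_1,\dots,y_k$ and equals $\prod_it_i$ at $y_0$.

For $k\ge2$ there is a second option. Relabel so that $y_1$ and $y_2$ are the nearest and second nearest points, and let $\theta$ be their angle at $y_0$. Replace their two factors by one affine function with unit gradient that vanishes on the line through them. We can choose it so that its value at $y_0$ is the distance to that line, namely

$$\frac{t_1t_2\sin\theta}{|y_1-y_2|}\ge\tfrac12t_1\sin\theta .$$

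Take whichever option gives the larger value $\Delta=G(y_0)$. Then

$$\Delta\ge\tfrac12t_1\max\{\sin\theta,t_2\}\prod_{i\ge3}t_i .$$

We claim that, for every $t>0$,

$$\operatorname{Leb}\{(y_1,\dots,y_k):\Delta<t\}\le C^{k+1}k!\,t^d.\tag{8}$$

For $k=0$ we have $\Delta=1$, and for $k=1$ we have $\Delta=t_1$, so (8) holds. For $k\ge2$, there are $k(k-1)$ choices of the two nearest points. Use

$$\max\{\sin\theta,t_2\}^{-d}\le(\sin\theta)^{-1/2}\,t_2^{-d+1/2}.$$

The function $(\sin\theta)^{-1/2}$ is integrable on the sphere. Integrating $y_1$ in polar coordinates thus gives at most $Ct^dt_2^{-d+1/2}\prod_{i\ge3}t_i^{-d}$. Each $y_i$ with $i\ge3$ ranges over $t_2\le t_i\le\sqrt d$ and contributes at most $C\log(\sqrt d/t_2)$. The remaining radial integral is

$$\int_0^{\sqrt d}t_2^{-1/2}\log^{k-2}(\sqrt d/t_2)\,dt_2=d^{1/4}2^{k-1}(k-2)! .$$

This proves (8).

**Preserving the normalization.** Put

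$$\widetilde G=\frac1\Delta\left(G-\frac{\langle G\rangle_Q}{\langle|y-y_0|^2G^2\rangle_Q}\,|y-y_0|^2G^2\right).$$

This polynomial equals one at $y_0$, vanishes at the other anchors, has mean zero, and has degree at most $2k+2\le2M$.

The averaging measure has bounded density on the unit cube. The logarithm of $|y-y_0|$, and of the absolute value of each affine factor, therefore has mean at least $-C$. By Jensen's inequality, $\langle|y-y_0|^2G^2\rangle_Q\ge C^{-(k+1)}$. Thus the coefficients $a_\alpha$ of $\widetilde G$ satisfy $\sum|a_\alpha|\le C^{k+1}/\Delta$.

Since $\widetilde G$ has mean zero, $\beta\widetilde G=\sum_{\alpha\ne0}a_\alpha\phi_{Q,\alpha}$. Give $v_m$ the coordinates $2^{|\alpha|}a_\alpha/(c_0h^s)$ in $Q$, and zero elsewhere. Because $\beta(y_0)=1$, it changes the labels as required.

**The tail.** We have

$$|S_m|\le C^{k+1}h^{-s}U_{Q,k}/\Delta,\qquad U_{Q,k}=\sum_{1\le|\alpha|\le2k+2}|\partial_{Q,\alpha}\log p(\omega)|,$$

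and $\mathbb EU_{Q,k}^d\le C^{k+1}$. Given $(\omega,u)$, the anchors are independent with density at most $B^2$. The probability that exactly $k$ other anchors fall in $Q$, with rescaled positions in a set $E$, is at most $(B^2\lambda)^k\operatorname{Leb}(E)/k!$.

Apply (8) conditionally on $\omega$, sum over $Q$, and then average over $\omega$. This yields

$$\mathbb P(|S_m|>T\mid u)\le C(h^sT)^{-d}\sum_{k\ge0}(C\lambda)^k,$$

with $C$ independent of $\lambda$. Choose $\lambda$ so that the series converges. Then $h^{-sd}\le CM^s$, which gives (7). $\square$

Because $d\ge2$, (7) makes the variables $S_m$ uniformly integrable over $\rho$ and $u$, for fixed $M$.

**Lemma 6.** *For any bounded measurable function $H$ of the cache, $\mathbb E[H\mid u]$ is absolutely continuous along segments, with gradient*

$$\partial_{u_D}\mathbb E[H\mid u]=c_0\rho^s\,\mathbb E\Big[H\sum_m\chi_D(x_m)S_m\ \Big|\ u\Big].\tag{9}$$

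*Proof.* Since $Z=1$,

$$\mathbb E[H\mid u]=\iint H\prod_mr(x_m)\ p(\omega)\,d\omega\ \prod_mq(x_m)\,dx .$$

For fixed positions, $H\prod_mr(x_m)$ is a bounded function of the labels. Raising $u_D$ by $t$ changes the labels exactly as does shifting $\omega$ by $tc_0\rho^s\sum_m\chi_D(x_m)v_m$. Transfer this shift to the smooth, compactly supported density $p$ by a change of variables, and differentiate. This gives (9) for the inner integral. The derivative is integrable over the positions and along any segment, by (7). Fubini's theorem completes the proof. $\square$

### A.4 Lower Bounds

**Proof of Theorem 2.** All expectations now include the prior (6). Let $\psi=\sum_Du_D\chi_D$, so that $|\psi|\le1$. The coefficients $u_D$ are independent and centered, and the cores have total volume $2^{-d}$. Hence

$$\mathbb E\int\psi\,d\pi=\frac{c_0\rho^s}3\sum_D\int\chi_D^2q\ge c\rho^s .$$

Suppose each output has marginal law $\pi$, or is within total variation $c\rho^s$ of it for a small enough $c$. Then

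$$\mathbb E\sum_{i=1}^N\psi(Y_i)\ge cN\rho^s .$$

A uniform variable $U$ on $[-1,1]$ satisfies $\mathbb E[U\varphi(U)]=\frac12\mathbb E[(1-U^2)\varphi'(U)]$ for absolutely continuous $\varphi$. Apply this to each $u_D$, using (9) with $H=\mathbb E[\sum_i\chi_D(Y_i)\mid\text{cache}]$. Given the cache, the outputs are independent of $(\omega,u)$. Writing $N_m$ for the number of outputs in the fine cube containing $x_m$ (zero if there is no such cube), we obtain

$$c_2N\le\mathbb E\sum_mN_m|S_m|\tag{10}$$

for a constant $c_2>0$. Integrating (7) gives

$$\mathbb E\sum_m(|S_m|-T)_+\le CM^{s+1}T^{1-d}\le c_2N/2,\tag{11}$$

where we now fix $T=(C'M^{s+1}/N)^{1/(d-1)}$ with $C'$ large.

**(a)** Let $E_\rho$ be the event that two unequal points among the anchors and outputs lie within distance $\sqrt d\rho$. Outside $E_\rho$, an output sharing a fine cube with an anchor equals that anchor. Since the anchors are distinct and so are the outputs, $N_m\le1$ and $\sum_mN_m\le K$ there. By (10) and (11),

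$$c_2N/2\le T\sup_r\mathbb E[K\mid r]+N\,\mathbb E\Big[\mathbf 1_{E_\rho}\sum_m|S_m|\Big].\tag{12}$$

Let $\rho\to0$ with $M,N$ fixed. Under $u=0$, the law of the anchors and outputs does not depend on $\rho$, so the probability of $E_\rho$ tends to zero. Integrating (9) from $0$ to $u$ shows that the law of the cache changes in total variation by at most

$$c_0\rho^sM\sup_u\mathbb E\big[|S_1|\mid u\big]\to0 .$$

Thus $\mathbb P(E_\rho)\to0$ under the full prior too. By uniform integrability, the last term of (12) vanishes. Therefore $\sup_r\mathbb E[K\mid r]\ge c_2N/(2T)$, which is the claim.

The outputs of an exact rule are almost surely distinct, so this also proves the lower bound in Theorem 1.

**(b)** Choose an admissible $\rho\in[\rho_0/(2\sqrt d),\rho_0/\sqrt d]$. This is possible because $\rho_0\le ch$. With a single output, $N_m\le1$. Let $E$ be the event that the output is within distance $\rho_0$ of an anchor.

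The sum $\sum_mN_m$ is at most $\mathbf 1_E$ plus the number of anchor pairs sharing a fine cube. The expected number of such pairs is at most $CM^2\rho^d$. Now (10) and (11) give

$$\mathbb P(E)\ge\frac{c_2}{2T}-CM^2\rho^d\ge c\delta,$$

by the assumed bound on $\rho_0$. Some ratio in the support of the prior attains at least this average. $\square$
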